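# One soft value curve determines almost every Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit, the soft value is a rescaled log-Laplace transform, so varying the temperature reveals the distribution of rewards. We ask what the same scalar curve reveals in a discounted Markov decision process. For every discount factor and every transition kernel outside an algebraic hypersurface, we prove a dichotomy that covers all rewards. Either the advantages have the same law at every state, and the curve is that of a bandit, or the process is the unique smallest one with this curve, up to equality of the occupancy measures and returns of all policies. For arbitrary kernels, we characterize equality of curves at all but finitely many discount factors. The proofs combine Gibbs duality with Ax's transcendence theorem.

## 1 Introduction and setting

The Donsker–Varadhan formula identifies the optimum of a one-step entropy-regularized problem with a cumulant generating function. Richemond and Maginnis (2017) use it to connect policy gradients with soft Q-learning. They also remark that the reward distribution could be recovered by varying the temperature $\beta$ and inverting a Laplace transform. Over several steps, this reading fails in both directions. Take a uniform reference policy and a discount factor $\gamma$.

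- *Equal return distributions can give different curves.* A choice between rewards $\pm\gamma$ now is worth $\beta\log\cosh(\gamma/\beta)$. A choice between $\pm1$ one step later is worth $\gamma\beta\log\cosh(1/\beta)$.
- *Different return distributions can give equal curves.* The second value is unchanged if chance leads, with equal probabilities, to two simultaneous $\pm1$ choices or to none.

We therefore ask what the curve does determine. Our contributions are the following.

1. We prove a rigidity property of the soft Bellman equation: a linear relation between soft values that holds at all temperatures extends to a whole subspace of rewards (Proposition 1).
2. We deduce that, for almost every kernel and all rewards outside one explicit class, the curve determines the states, actions, discount and reference policy, and the occupancy measure and return of every policy (Proposition 4). Finitely many temperatures suffice (Proposition 5).
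3. For arbitrary kernels and all but finitely many discounts, we show that two processes with the same curve agree under every annealing schedule (Proposition 6).

A process $M$ has a finite state set $S$, finite nonempty action sets $\mathcal A_s$, a kernel $p$, a reward $r$, a discount $\gamma\in(0,1)$, a reference policy $\mu>0$ and an initial law $\rho$. Let $X$ be the set of state-action pairs, $X_s$ the pairs at $s$, $n=|S|$ and $m=|X|$. For $d\in\mathbb R^X$ write $d_s=\sum_a d_{sa}$. For a stationary policy $\pi$, put

$$d^\pi_{sa}=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\rho(s_t=s,a_t=a),\qquad J(\pi)=\langle d^\pi,r\rangle,\qquad H(d)=\sum_{s,a}d_{sa}\log\frac{d_{sa}}{\mu(a|s)\,d_s}.$$

Thus $H(d^\pi)$ is the expected discounted Kullback–Leibler divergence from $\mu$. The **temperature curve** of $M$ is

$$v(\beta)=\max_\pi\,\big[J(\pi)-\beta H(d^\pi)\big],\qquad \beta>0.$$

Primes denote the objects of a second process. We call $M$ and $M'$ **equivalent** if, after relabeling the states and the actions at each state,

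$$\gamma=\gamma',\qquad \mu=\mu',\qquad d^\pi=d'^{\pi}\ \text{ and }\ J(\pi)=J'(\pi)\ \text{ for all }\pi .$$

Equivalent processes have the same curve, so the equivalence class is the most one can recover.

## 2 Rigidity of the soft Bellman equation

### 2.1 Soft values and Gibbs duality

For $f\in\mathbb R^S$ and $x\in\mathbb R^X$, define

$$(Ef)_{sa}=f_s,\qquad (Pf)_{sa}=\sum_u p(u|s,a)f_u,\qquad B=E-\gamma P,$$

$$(\Pi x)_s=\sum_a\mu(a|s)x_{sa},\qquad L(x)_s=\log\sum_a\mu(a|s)e^{x_{sa}}.$$

The matrix $\Pi B=I-\gamma\Pi P$ is invertible, so $B$ is injective. We use four elementary facts.

**Decomposition.** By contraction, $f=L(x+\gamma Pf)$ has a unique solution $\Phi(x)$. By the implicit function theorem, it is real analytic in $x$ and continuous in $\gamma\in[0,1)$. Let $A(x)=x-B\Phi(x)$ be the soft advantage. Then

$$x=y+Bf\ \text{ and }\ L(y)=0\quad\Longleftrightarrow\quad y=A(x)\ \text{ and }\ f=\Phi(x).\tag{1}$$

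In particular $\Phi(0)=0$ and $\Phi(x+Bf)=\Phi(x)+f$.

**Duality.** The affine space $\mathcal D=\{d:B^\top d=\rho\}$ has dimension $m-n$. Its unique point satisfying $d_{sa}=\pi(a|s)d_s$ is $d^\pi$. Put $G(x)=\langle\rho,\Phi(x)\rangle$ and $\pi_x=\mu e^{A(x)}$. Every positive policy is of the form $\pi_x$. Pairing (1) with $d^\pi$ gives

$$\langle d^\pi,x\rangle-H(d^\pi)=G(x)-\sum_s d^\pi_s\,D_{\rm KL}\big[\pi(\cdot|s)\,\|\,\pi_x(\cdot|s)\big].\tag{2}$$

Hence $G(x)$ is the maximum of the left side, $\nabla G(x)=d^{\pi_x}$, and $v(\beta)=\beta G(r/\beta)$.

**Centering.** Let $\bar r=r-B(\Pi B)^{-1}\Pi r$ be the ordinary advantage function of $\mu$. It satisfies $\Pi\bar r=0$ and $\langle d^\pi,\bar r\rangle=J(\pi)-J(\mu)$. Moreover $v(\beta)=J(\mu)+\beta G(\bar r/\beta)$. Since $D\Phi(0)=(\Pi B)^{-1}\Pi$, we have $\Phi(\lambda\bar r)=O(\lambda^2)$. By analyticity,

$$v=v'\quad\Longleftrightarrow\quad J(\mu)=J'(\mu')\ \text{ and }\ G(\lambda\bar r)=G'(\lambda\bar r')\ \text{ for all }\lambda\in\mathbb R.\tag{3}$$

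**Transfer.** Solve $f=L(x+\gamma Pf)$ degree by degree in $x$. Each Taylor coefficient of $\Phi$ at $0$ is then a polynomial over $\mathbb Q$ in $(\gamma,p,\mu)$, divided by a power of $\det(I-\gamma\Pi P)$.

Call a subspace *rational* if it has a basis of rational vectors. On such a subspace, an identity $\langle c,A(x)\rangle=0$ or $\langle c,\Phi(x)\rangle=0$ is equivalent to a family of polynomial equations over $\mathbb Q$ in $(\gamma,p,\mu,c)$. Suppose it holds when some parameters are algebraically independent over the field generated by the others. Then it holds for all admissible values of those parameters. We call this *transfer*.

### 2.2 From one reward to a subspace of rewards

We need the following theorem of Ax (1971). *If $y_1,\dots,y_t\in\mathbb C[[\lambda]]$, with $t\ge1$, have no constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_t,e^{y_1},\dots,e^{y_t})$ has transcendence degree at least $t+1$ over $\mathbb C$.*

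**Proposition 1 (Rigidity).** *Let $W$ be the span of $\{\Phi(\lambda\bar r):\lambda\in\mathbb R\}$. Let $T$ be the smallest rational subspace of $\mathbb R^X$ containing $\{A(\lambda\bar r):\lambda\in\mathbb R\}$. Then*

$$\bar r\in T,\qquad BW\subset T,\qquad \Phi(T)\subset W,\qquad A(T)\subset T .$$

*This also holds for a disjoint union of two processes, each keeping its own discount.*

*Proof.* For a union, take $B$ block diagonal; the argument is the same. Put $y(\lambda)=\lambda\bar r-B\Phi(\lambda\bar r)$. This curve vanishes at $0$, where its derivative is $\bar r$. So $\bar r\in T$, and then $BW\subset T$. It remains to prove $\Phi(T)\subset W$, since this implies $A(T)\subset T$. We may assume $\bar r\neq0$.

Let $t=\dim T$ and $w=\dim W$. The coordinates of $y$ span a $\mathbb Q$-vector space of dimension $t$. They are real linear combinations of $w+1$ functions, so $\operatorname{trdeg}\mathbb C(y)\le w+1$. Ax's theorem gives

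$$\operatorname{trdeg}\mathbb C(e^{y})\ge t-w .$$

Let $Y\subset(\mathbb C^*)^X$ be the Zariski closure of the curve $e^{y(\lambda)}$. Its ideal is the kernel of a homomorphism into $\mathbb C[[\lambda]]$, so $Y$ is irreducible. It therefore has local dimension at least $t-w$ at each of its points, including $\mathbf 1=e^{y(0)}$.

On $Y$ we have $\sum_a\mu(a|s)z_{sa}=1$ for every $s$. We also have $\prod z_{sa}^{c_{sa}}=1$ for every integer vector $c\perp T$. Taking logarithms near $\mathbf 1$ gives a complex analytic germ $\log Y$ at $0$. It has dimension at least $t-w$ and lies in $T_{\mathbb C}\cap\{L=0\}$.

The complex manifold $\{L=0\}$ has tangent space $\ker\Pi$ at $0$, and $\Pi B$ is invertible. So $\Theta(y,f)=y+Bf$ is a local biholomorphism from $\{L=0\}\times\mathbb C^S$ to $\mathbb C^X$. By (1), its inverse at real points is $(A,\Phi)$.

The germ $\Theta(\log Y\times W_{\mathbb C})$ lies in $T_{\mathbb C}$ and has dimension at least $t$. It is therefore the whole germ of $T_{\mathbb C}$. Thus $\Phi(x)\in W$ for small $x\in T$, and for all $x\in T$ by analyticity. ∎

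## 3 Recovering the process from its curve

### 3.1 Generic kernels

Fix $n\ge2$ states with at least two actions each, and fix any $\gamma$ and $\mu$. Fix also a strongly connected directed graph on $S$ with a loop at every state. Write $N(s)\ni s$ for the set of out-neighbors of $s$.

Let $\mathcal K$ be the set of kernels for which every $p(\cdot|s,a)$ has support exactly $N(s)$. The complete graph gives all positive kernels, and a grid gives slippery gridworlds. The entries $p(u|s,a)$ with $u\in N(s)\setminus\{s\}$ are free coordinates on $\mathcal K$. Call $p$ **generic** if these are algebraically independent over $\mathbb Q(\gamma,\mu)$. Almost every kernel in $\mathcal K$ is generic.

Call $r$ **flat** if the law of $\bar r_{sa}$ under $a\sim\mu(\cdot|s)$ is the same at every state. Equivalently, $L(\lambda\bar r)$ is a constant vector for every $\lambda$. By the Bellman equation, this holds exactly when $\Phi(\lambda\bar r)$ is a constant vector for every $\lambda$. In that case $\Phi(\lambda\bar r)=L(\lambda\bar r)/(1-\gamma)$.

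**Proposition 2 (One reward generates all rewards).** *Let $p\in\mathcal K$ be generic.*

*(i) If $r$ is not flat, then $T=\mathbb R^X$ in Proposition 1.*

*(ii) Suppose $\langle c,\cdot\rangle$ vanishes on $\mathcal D$, and $c$ is either rational or of the form $Eg$. Then $c=0$.*

*Proof.* (i) For $q\in\mathcal K$, write $Q$ for its matrix and $A_q$ for its soft advantage. Proposition 1 and transfer give $A_q(T)\subset T$ for every $q\in\mathcal K$.

Let $Z$ be the set of states $s$ such that $T$ contains every vector supported on $X_s$. We claim that *if $x\in T$ and $f=\Phi(x)$ is not constant on $N(s)$, then $s\in Z$.*

Let $y$ be close to $A(x)$, equal to it outside $X_s$, and such that $L(y)=0$. Since $f$ is not constant on $N(s)$, we can perturb the rows of $p$ at $s$ to get $q\in\mathcal K$ with

$$\gamma(Q-P)f=y-A(x).$$

Then $x=y+(E-\gamma Q)f$, so $y=A_q(x)\in T$ by (1).

Consequently, for any $c\perp T$, the restriction of $c$ to $X_s$ is normal to the hypersurface $\sum_a\mu(a|s)e^{z_a}=1$ along an open piece. The normals $(\mu(a|s)e^{z_a})_a$ fill an open part of a simplex of positive dimension, so they are not all parallel. The restriction is therefore zero, which proves the claim.

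As $r$ is not flat, some $\Phi(\lambda\bar r)$ takes different values at the two ends of an edge. So $Z\ne\emptyset$. Suppose $Z\neq S$, and choose an edge $u\to s$ with $u\notin Z$ and $s\in Z$. Then $Ee_s\in T$, and

$$\Phi(\varepsilon Ee_s)=\varepsilon h+O(\varepsilon^2),\qquad h=(I-\gamma\Pi P)^{-1}e_s .$$

The vector $h$ counts discounted visits to $s$ under $\mu$, so $h_u\le\gamma h_s<h_s$. Both $u$ and $s$ belong to $N(u)$. The claim gives $u\in Z$, a contradiction.

(ii) The hypothesis gives $c=Bf$ with $\langle\rho,f\rangle=0$. It suffices to show that $f$ is constant.

Suppose $c$ is rational. The condition $\operatorname{rank}[B\,|\,c]\le n$ is polynomial in $p$ over $\mathbb Q(\gamma)$. So for every $q\in\mathcal K$ there is an $f_q$ with $c=(E-\gamma Q)f_q$. Let $q$ differ from $p$ only in row $(s,a)$. The rows of $B$ chosen by a deterministic policy avoiding $(s,a)$ are unchanged and form an invertible matrix. Hence $f_q=f$, and $f$ is orthogonal to every allowed change of row $(s,a)$. Thus $f$ is constant on each $N(s)$, and so on $S$.

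Suppose instead that $c=Eg$. Choose distinct actions $a_s,b_s$ at each state. Then $f$ is orthogonal to the vectors $\delta_s=p(\cdot|s,a_s)-p(\cdot|s,b_s)$. These have rank $n-1$ for some kernel in $\mathcal K$: take a spanning tree directed towards a root, and set $\delta_s=\varepsilon(e_s-e_{\mathrm{parent}(s)})$ away from the root. So they have rank $n-1$ for generic $p$. They then span $\mathbf 1^\perp$, and $f$ is constant. ∎

### 3.2 Proving identifiability

The states and actions will be read from the singularities of $H$. Write $\eta(z)=z\log z$.

**Proposition 3 (Independence of entropy terms).** *Let $\ell_1,\dots,\ell_k$ be nonconstant, pairwise nonproportional affine functions, positive on a nonempty open set. If $\sum_i c_i\eta(\ell_i)$ is affine there, then every $c_i$ is zero.*

*Proof.* Restrict to a line through the open set that crosses the $k$ hyperplanes $\ell_i=0$ at distinct points. Let $b_i\neq0$ be the slope of $\ell_i$ along it. Differentiating twice gives $\sum_i c_ib_i^2/\ell_i=0$. These terms have distinct poles, so each $c_i$ vanishes. ∎

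We can now state the main result.

**Proposition 4 (The curve determines the process).** *Fix the graph, the action sets, $\gamma$ and $\mu$ as in Section 3.1. There is a nonzero polynomial $\Delta$ on $\mathcal K$ such that, whenever $\Delta(p)\ne0$, the following hold for every initial law $\rho$ and every reward $r$.*

*(a) If $r$ is flat, then $v$ is the curve of a one-state process.*

*(b) If $r$ is not flat, then every finite process $M'$ with $v'=v$ has $m'\ge m$. If $m'=m$, then $M'$ is equivalent to $M$.*

No assumption is made on the graph, kernel, reward, discount, reference policy or initial law of $M'$.

*Proof.* For (a), keep any one state $s$, with its reference policy and the rewards $\bar r_{sa}+(1-\gamma)J(\mu)$.

For (b), first take $p$ generic. Assume $v'=v$ and $m'\le m$. We must prove equivalence. Delete the unreachable states of $M'$. We will find that $m'=m$ still holds, so that there were none.

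*Step 1: extension to all rewards.* Apply Proposition 1 to the disjoint union of $M$ and $M'$, obtaining subspaces $\tilde T$ and $\tilde W$. By (3), $(\rho,-\rho')\perp\tilde W$. Therefore

$$G(x)=G'(x')\qquad\text{for all }(x,x')\in\tilde T.\tag{4}$$

The projection of $\tilde T$ to $\mathbb R^X$ is rational and contains every $A(\lambda\bar r)$. By Proposition 2(i), it is all of $\mathbb R^X$. Since $\bar r\ne0$ and $(\bar r,\bar r')\in\tilde T$, we can choose a linear map $C:\mathbb R^X\to\mathbb R^{X'}$ with graph in $\tilde T$ and with $C\bar r=\bar r'$. Then $G(x)=G'(Cx)$ for every $x$.

*Step 2: counting states.* Let $\mathcal D^+$ be the set of positive points of $\mathcal D$. It is nonempty and relatively open, and consists of the points $d^{\pi_x}$.

Suppose $(x,0)\in\tilde T$. By (4), $G(\lambda x)=0$ for every real $\lambda$. By (2), $\lambda\langle d,x\rangle\le H(d)$ on $\mathcal D^+$ for every $\lambda$, so $\langle\cdot,x\rangle$ vanishes on $\mathcal D$. The vectors $x$ with $(x,0)\in\tilde T$ form a rational subspace, which is therefore zero by Proposition 2(ii).

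If $(f,0)\in\tilde W$, then $(Bf,0)\in\tilde T$, so $f=0$. Thus $\tilde W$ projects injectively into $\mathbb R^{S'}$. It also projects onto $\mathbb R^S$, because any $Bf$ lifts to $\tilde T$ and $\Phi(Bf)=f$. Hence $n'\ge\dim\tilde W\ge n$.

*Step 3: passing to the dual.* Differentiating $G(x)=G'(Cx)$ gives $d=C^\top d'$, where $d=d^{\pi_x}$ and $d'=\nabla G'(Cx)$ is a positive point of $\mathcal D'$. So $C^\top\mathcal D'$ contains $\mathcal D$, and $m'-n'\ge m-n$. Together with $m'\le m$ and $n'\ge n$, this forces $m'=m$ and $n'=n$.

It follows that $C^\top:\mathcal D'\to\mathcal D$ is an affine bijection. We regard $d'$ as an affine function of $d\in\mathcal D$. On $\mathcal D^+$, identity (2) gives

$$H(d)=\langle d,x\rangle-G(x)=\langle d',Cx\rangle-G'(Cx)=H'(d').\tag{5}$$

*Step 4: matching actions.* We first check that the $m+n$ functions $d_{sa}$ and $d_s$ on $\mathcal D$ are nonconstant and pairwise nonproportional.

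The $d_s$ are linearly independent by Proposition 2(ii). Their sum is the constant $1/(1-\gamma)$ and $n\geq2$, so none of them is constant. By strong connectivity, all of them are positive at every $d^\pi$. Finally, a policy can make any given $d_{sa}$ vanish while keeping any other given coordinate positive. This completes the check.

By (5), the function

$$\sum_{X}\eta(d_{sa})-\sum_{S}\eta(d_s)-\sum_{X'}\eta(d'_{sa})+\sum_{S'}\eta(d'_s)$$

is affine on $\mathcal D^+$. Group its nonconstant arguments by proportionality. For $c>0$ we have $\eta(c\ell)=c\,\eta(\ell)+(c\log c)\ell$. So Proposition 3 shows that within each class, the arguments sum to zero when taken with the displayed signs.

All arguments are positive on $\mathcal D^+$. The class of each $d_{sa}$ must therefore contain a coordinate of $d'$, and the class of each $d_s$ must contain a state sum of $d'$. There are only $m$ such coordinates and $n$ such sums. So each of these classes has exactly one primed member, and it equals the unprimed one. After identifying $X'$ with $X$ accordingly, we have $d'=d$ and $\mathcal D'=\mathcal D$.

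*Step 5: matching states and parameters.* The two processes now partition $X$ into $n$ blocks each. The sum of $d$ over a block of $M'$ equals some $d_s$, so it is positive at every $d^\pi$. That block must contain a whole block of $M$, since otherwise a deterministic policy could avoid it. Both partitions have $n$ blocks, so they coincide.

The description of $d^\pi$ in Section 2.1 now gives $d^\pi=d'^\pi$ for all $\pi$. Comparing total masses gives $\gamma=\gamma'$. By (5), $H'(d^\mu)=H(d^\mu)=0$, which gives $\mu'=\mu$. Lastly,

$$J'(\pi)-J'(\mu)=\langle d'^\pi,C\bar r\rangle=\langle d^\pi,\bar r\rangle=J(\pi)-J(\mu),$$

and $J'(\mu)=J(\mu)$ by (3). This proves (b) for generic $p$.

*Step 6: a single exceptional hypersurface.* There are finitely many choices of state and action sets with $m'\le m$, up to relabeling. For each, comparing Taylor coefficients expresses $v=v'$ as a family of polynomial equations in the data of both processes. By Hilbert's basis theorem, finitely many of these equations suffice.

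Flatness and equivalence are also first-order conditions over the real field. By the Tarski–Seidenberg theorem, the kernels for which (b) fails for some $\rho$, $r$ and $M'$ form a semialgebraic set. This set contains no generic kernel, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial. ∎

Step 6 makes the result hold on an open dense set of kernels. In particular, it applies to a dense set of processes with entirely rational data.

### 3.3 Finitely many temperatures

We use the following case of a bound of Khovanskii (1991). *A system of $N$ equations in $z\in\mathbb R^N$, each affine in $z$ and in $k$ fixed exponentials $e^{\langle a_j,z\rangle}$, has at most $2^{k(k-1)/2}(N+1)^k$ nondegenerate solutions.*

**Proposition 5 (Finite determination).** *Let $M$ and $M'$ be any two processes. Put $k=m+m'$ and $K=2^{k(k-1)/2}(n+n'+2)^k$. If their curves agree at $K+1$ distinct temperatures, then they agree everywhere.*

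*Proof.* Work on the disjoint union, with $\nu=(\rho,-\rho')$ and $\psi(\lambda)=\langle\nu,\Phi(\lambda r)\rangle$. By (1), the solutions of $\psi(\lambda)=\varepsilon$ correspond to the solutions $(\lambda,f)$ of

$$\sum_a\mu(a|s)\,e^{(\lambda r-Bf)_{sa}}=1\quad\text{for all }s,\qquad \langle\nu,f\rangle=\varepsilon .$$

At a solution, the first equations have an invertible Jacobian in $f$. So the solution is nondegenerate exactly when $d\psi/d\lambda\ne0$. Each regular value of $\psi$ thus has at most $K$ preimages.

Including $\lambda=0$, we are given $K+2$ zeros of $\psi$. Suppose $\psi\not\equiv0$, and take a small $\varepsilon>0$ with both $\pm\varepsilon$ regular. By analyticity, each of the $K+1$ intervals between these zeros contains at least two solutions of $|\psi|=\varepsilon$. This exceeds the bound $2K$. ∎

### 3.4 Interpretation

The proof had three stages.

1. Ax's theorem extends equality of curves to a rational subspace of rewards.
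2. For a generic kernel, that subspace contains every reward of $M$.
3. Gibbs duality turns equality of soft values into equality of entropies, whose singularities are the states and actions.

The curve therefore determines the soft-optimal policy at every state, for every temperature and for any new reward. The same is true of the reward–divergence frontier $R(\delta)=\max\{J(\pi):H(d^\pi)\le\delta\}$, because $v(\beta)=\max_\delta[R(\delta)-\beta\delta]$. This frontier is the sharp multi-step form of the transportation bound of Richemond and Maginnis (2017).

The kernel itself cannot be recovered in general. On the complete graph, take a matrix $\Psi\neq I$ close to $I$, with $\Psi\mathbf 1=\mathbf 1$ and $\Psi^\top\rho=\rho$. Then $(E-B\Psi)/\gamma$ is a different kernel with the same space $\mathcal D$.

## 4 Arbitrary kernels and temperature annealing

We now drop all assumptions on the kernels and compare two processes with a common discount. We work on their disjoint union, with $\nu=(\rho,-\rho')$.

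A *schedule* consists of a finite horizon $h$, real weights $c_t$ and temperatures $\beta_t>0$. Its value is the optimum, over time-dependent policies, of

$$\mathbb E\sum_{t<h}\Big(c_t\,\bar r_{s_ta_t}-\beta_tD_{\rm KL}\big[\pi_t(\cdot|s_t)\,\|\,\mu(\cdot|s_t)\big]\Big).$$

By the Gibbs principle, this value is $\langle\rho,V_0\rangle$, where

$$V_h=0,\qquad V_t=\beta_t\,L\big((c_t\bar r+PV_{t+1})/\beta_t\big).\tag{6}$$

Let $U(\bar r)$ be the smallest subspace $U\subset\mathbb R^{S\sqcup S'}$ such that $L(\lambda\bar r+Pf)\in U$ for all $\lambda\in\mathbb R$ and $f\in U$. Given $\bar r$, it does not depend on the discount.

**Proposition 6 (Constant temperatures determine all schedules).** *Fix the kernels, reference policies and initial laws of both processes, and let $\mathbb F$ be the field generated by their entries. There is a finite set $\Gamma$ of numbers algebraic over $\mathbb F$ such that, for every $\gamma\in(0,1)\setminus\Gamma$ and all rewards, the following are equivalent.*

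*(a) The curves are equal.*

*(b) $J(\mu)=J'(\mu')$, and every schedule has the same value in both processes.*

*(c) $J(\mu)=J'(\mu')$ and $\nu\perp U(\bar r)$.*

*Proof.* The recursion (6) stays in $U(\bar r)$, so (c) implies (b). Taking $c_t=\gamma^t$ and $\beta_t=\beta\gamma^t$, and letting $h\to\infty$, shows that (b) implies (a). Both implications hold for every $\gamma$.

Assume (a), with $\gamma$ transcendental over $\mathbb F$. Proposition 1 and (3) give a rational subspace $T\ni\bar r$ with $A(T)\subset T$ and $\nu\perp\Phi(T)$. Write $\Phi_g$ for the soft value map at discount $g$. By transfer, for all $g\in(0,1)$ and $x\in T$,

$$(E-gP)\Phi_g(x)\in T,\qquad \langle\nu,\Phi_g(x)\rangle=0 .$$

Let $\hat U$ be the span of all these vectors $\Phi_g(x)$. Then $\nu\perp\hat U$ and $P\hat U\subset T+E\hat U$. Letting $g\to0$ also gives $L(T)\subset\hat U$.

For $f\in\hat U$, we can thus write $\lambda\bar r+Pf=x+Ef_1$ with $x\in T$ and $f_1\in\hat U$. Hence

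$$L(\lambda\bar r+Pf)=L(x)+f_1\in\hat U .$$

By minimality $U(\bar r)\subset\hat U$, which proves (c).

It remains to prove that the exceptions are finite. Let $Z_\gamma$ be the set of $x\in\ker\Pi$ with $\langle\nu,\Phi_\gamma(\lambda x)\rangle=0$ for all $\lambda$. As in Step 6 above, these sets form a semialgebraic family. At every $\gamma$ transcendental over $\mathbb F$, we have shown that $Z_\gamma$ equals

$$Z_*=\{x\in\ker\Pi:\nu\perp U(x)\}.$$

So $Z_*$ is semialgebraic, and so is $\Gamma=\{\gamma:Z_\gamma\ne Z_*\}$. The elements of $\Gamma$ are algebraic over $\mathbb F$, so $\Gamma$ is countable. A countable semialgebraic set is finite. ∎

**Proposition 7 (Every algebraic discount is exceptional somewhere).** *For every algebraic number $\gamma\in(0,1)$, there are two deterministic processes with uniform reference policies that satisfy (a) but not (b).*

*Proof.* Write $\sum_{j=0}^k b_j\gamma^j=0$ with integers $b_j$ and $b_0\neq0$, and put $b_j^\pm=\max(\pm b_j,0)$. In the chain $M^\pm$, the actions at step $j$ are the elements of $\{-1,1\}^{b_j^\pm}$, and the reward is the sum of the coordinates. After step $k$ the chain is absorbed with reward zero.

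The curves are $\beta\log\cosh(1/\beta)\sum_jb_j^\pm\gamma^j$, and they are equal. The one-step schedule with $c_0=\beta_0=1$ has the distinct values $b_0^\pm\log\cosh1$. ∎

## 5 Related work

Our question comes from the one-step remark of Richemond and Maginnis (2017). The duality between soft values and conditional entropy is standard (Ziebart, 2010; Neu et al., 2017), and centering is an instance of potential-based shaping (Ng et al., 1999). Müller and Cayci (2024) study the forward problem. They identify the temperature path with a natural gradient flow and find its exponential rate at low temperature.

Identifiability results in inverse reinforcement learning, such as those of Cao et al. (2021), start from known dynamics and a policy observed at every state. Grimm et al. (2020) formalize the fact that different models can share their values.

The closest result we know is due to Letcher et al. (2026). They recover a stochastic kernel from complete Q-tables for $n$ known generic rewards, or fewer when transitions are local or deterministic. Proposition 4 uses one number per temperature and a single unknown reward, which need only be non-flat. It also leaves the state space and the discount unknown. With their richer data they obtain the kernel itself, together with error bounds, whereas our result is exact identifiability up to equivalence.

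Fefferman (1994) proved a result of a similar kind for neural networks, recovering a generic network from its output function. The dimension count in Proposition 1 follows a standard use of Ax's theorem in the study of atypical intersections (Zilber, 2002). We know of no earlier application of it to Bellman equations. The subspace $U(\bar r)$ is a soft analogue of the linear bisimulations of weighted automata (Boreale, 2009).

## 6 Further work

Our results assume exact values, and give neither a stability estimate nor an efficient reconstruction algorithm. The polynomial $\Delta$ and the set $\Gamma$ are not explicit, and the bound in Proposition 5 is probably far too large. A complete classification at a fixed rational discount, with no condition on the kernel, remains open. Proposition 7 shows that it must account for arithmetic coincidences between different time steps.
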